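# Lottery Tickets of Optimal Width for Sparse Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Existence proofs for strong lottery tickets represent a target layer of width $n$ by pruning two random layers with about $n\log(n/\epsilon)$ neurons between them. Fischer, Gadhikar, and Burkholz refined this estimate by the in-degree $k$ of the target, which enters their bound only inside the logarithm. We determine how far sparsity can reduce the width. For errors $\epsilon\le n^{-C}$, the optimal width for a layer is

$$\Theta\big(n\min\{1,k/\log n\}\log(1/\epsilon)\big).$$

Targets of bounded in-degree therefore need only constant overparametrization at polynomial accuracy, and the advantage ends at in-degree $\log n$. On nonnegative inputs, we also determine the optimal width for individual targets, in terms of a matching number of their sparsity pattern. The upper bound extends to deep targets and all errors. The lower bound holds for fixed targets such as the identity, even if all biases and the output scale are trained. It cannot be obtained by counting masks alone. Instead, it rests on the fact that no mask can give a random matrix a numerical rank far below what its zero pattern allows.

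## 1 Introduction

Trained neural networks can often lose most of their weights without losing accuracy. The lottery ticket hypothesis [8] suggests that suitable sparse networks are already present at initialization. Its strong version [16] asks for subnetworks, called strong lottery tickets (SLTs), that need no training at all. Existence proofs [12, 14, 15] fix a target network and show that a wider random mother network contains an approximation of it.

The targets of greatest interest in this setting are sparse themselves. When Fischer, Gadhikar, and Burkholz [7] extended the existence theory to nonzero biases, they accordingly expressed their estimates through the in-degrees of the target. Their Theorem 4.2 represents target layer $l$ with

$$C\,n_{l-1}\log\frac{k\,n_l}{\min\{\epsilon_l,\delta/L\}}$$

intermediate neurons, where $k$ bounds the in-degrees and $\epsilon_l$ is the error allowed per parameter. A diagonal layer thus receives the same order of width as a dense one, although it has $n$ times fewer weights. A count of parameters would leave room for a much larger saving, down to width of order $n+k\log(n/\epsilon)$.

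We show that the truth lies in between. An intermediate neuron can be assigned to any of $n$ target weights, and this choice is worth about $\log n$ bits of precision. Using it saves a factor of about $(\log n)/k$ when $k<\log n$. A neuron could gain more freedom by keeping more connections, but these create unwanted paths, which have to be cancelled to the same precision. Our main theorem shows that no pattern of such cancellations improves the width by more than a constant factor.

Our contributions are (i) an existence theorem in which the width of each target layer is replaced by an *effective width* $\kappa$ of its sparsity pattern, (ii) a matching lower bound $\Omega(\kappa\log(1/\epsilon))$ for individual target layers, which determines the optimal dependence on the in-degree, (iii) a bound on the numerical rank of a random matrix that holds for all masks at once, and (iv) an example in which designed weights need polynomially less width than random ones.

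### 1.1 Related work

Malach et al. [12] proved the existence of SLTs at polynomial width. Orseau et al. [14] and Pensia et al. [15] obtained a logarithmic dependence on the error, the latter through Lueker's theorem on random subset sums [11]. For mother networks of twice the target depth, width $O(n\log(nL/\epsilon))$ has remained the benchmark, including in recent quantized versions [10]. Other constructions change the depth of the mother network [2, 3]. Natale et al. [13] use subset sums of prescribed size to obtain sparser *tickets* from wider mother networks. We use short subset sums to obtain narrower mother networks for sparse *targets*. The idea of sharing random samples among target weights appears in [14].

Pensia et al. [15] also show that two random layers need width $\Omega(n\log(1/\epsilon))$ for some dense target, and [13] adapts this bound to sparse tickets. These proofs compare the number of masks with the number of distinguishable targets. They do not identify a hard target, and Section 2 shows that they cannot give the right answer for sparse ones. Ferré et al. [6] prove a lower bound for the more restrictive pruning of whole neurons. We are not aware of an earlier lower bound for weight pruning that is tight for individual target layers.

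Singular values of random matrices with a mask that is fixed in advance were studied by Cook [4]. Our masks depend on the weights. To handle them, we adapt the sparse basis argument of Golovnev, Regev, and Weinstein [9] from exact rank to numerical rank.

### 1.2 Notation

We follow the setting of [7]. Let $\phi(x)=\max(x,0)$. A target $f$ of depth $L$ and widths $n_0,\dots,n_L\le n$, where $n\ge2$, computes

$$x^{(l)}=\phi\big(W^{(l)}x^{(l-1)}+b^{(l)}\big)$$

with all parameters in $[-1,1]$. The last ReLU may be omitted, in which case it is also omitted in the mother network. The in-degree of a neuron is its number of nonzero incoming weights. We write $\|g\|_\infty=\sup_x\|g(x)\|_2$, where $x$ ranges over the stated domain.

The mother network $f_0$ has depth $2L$ and widths $n_0,m_1,n_1,\dots,m_L,n_L$. Its parameters are independent. In layer $l$, weights follow $U[-\sigma_l,\sigma_l]$ and biases follow $U[-\prod_{a\le l}\sigma_a,\prod_{a\le l}\sigma_a]$. A ticket $f_\epsilon\subset f_0$ results from setting parameters to zero, and its output is multiplied by $\lambda=\prod_l\sigma_l^{-1}$. By homogeneity of $\phi$ [7, Lemma 3.1], we may and do assume that all parameters follow $U[-1,1]$ and that $\lambda=1$.

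The *support* of a matrix $W$ is the bipartite graph that joins output $i$ to input $j$ whenever $W_{ij}\ne0$. We identify a graph $G$ with its edge set, and $G-Z$ is the graph left after deleting the vertices in $Z$. Logarithms are natural unless indicated. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Motivation: Counting Masks Does Not Determine the Width

A lower bound that only counts masks applies to every choice of mother weights, random or not. For dense targets this loses only a constant factor. For sparse targets, however, well-chosen weights are very efficient.

**Proposition 2.1.** *For $n\ge100$, there is a fixed network with one hidden layer of width $2n$ that can be pruned to approximate every map $x\mapsto\operatorname{diag}(w)x$ with $w\in[0,1]^n$ on $[0,1]^n$, up to error $\sqrt n\,2^{-\sqrt n/4}$.*

*Proof.* Choose an odd prime $q\in[\sqrt n/4,\sqrt n/2]$. Erdős and Turán [5] construct integers $s_1,\dots,s_q\in[0,2q^2)$ whose differences $s_{a'}-s_a$, $a'\ne a$, are distinct. They remain distinct modulo $n\ge4q^2$.

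With indices modulo $n$, take the hidden neurons $y_j=\phi(x_j)$ and $z_h=\phi(\sum_a x_{h+s_a})$. Output $i$ has $q$ groups of incoming weights. Group $a$ consists of the weight $2^{-a}$ from $z_{i-s_a}$ and the weights $-2^{-a}$ from $y_{i-s_a+s_{a'}}$ for all $a'\ne a$. The groups are disjoint, and group $a$ contributes exactly $2^{-a}x_i$. Keeping the groups given by a binary expansion of $w_i$ leaves an error of at most $2^{-q}$ in each output. ∎

We will see that a random network needs width of order $n^{3/2}/\log n$ to reach this accuracy, even for the identity. A sharp lower bound must therefore show that random weights do not admit cancellations of this kind.

## 3 Effective Width of a Target Layer

Let $G$ be a nonempty bipartite graph and let $\mu$ be the size of its largest matching. Put $\beta=1+\lceil\log_2\mu\rceil$, and let $\nu$ be the largest number of edges in a subgraph of maximum degree at most $\beta$. The **effective width** of $G$ is

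$$\kappa(G)=\nu/\beta .$$

We set $\kappa(\emptyset)=0$. This definition is the one we use for the lower bound. The construction of tickets uses its classical dual form.

**Lemma 3.1.** *We have*

$$\kappa(G)=\min_Z\Big(|Z|+\frac{|G-Z|}{\beta}\Big),$$

*where $Z$ ranges over vertex sets. For a minimizer $Z$, the graph $G-Z$ has maximum degree at most $\beta$. Moreover, $\mu/\beta\le\kappa(G)\le\mu$.*

*Proof.* Connect a source to all inputs and all outputs to a sink by arcs of capacity $\beta$, and give the edges of $G$ capacity one. Integral flows correspond to subgraphs of maximum degree at most $\beta$. A minimal cut consists of the source and sink arcs of a vertex set $Z$ together with the edges of $G-Z$. The max-flow min-cut theorem gives the formula.

Adding to $Z$ a vertex of degree above $\beta$ in $G-Z$ would decrease the objective. Finally, a maximum matching shows $\nu\ge\mu$, and a vertex cover of size $\mu$, which exists by König's theorem, shows $\kappa\le\mu$. ∎

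A $k$-regular support with $n$ inputs and $n$ outputs is a union of $k$ perfect matchings, so $\kappa=n\min\{1,k/\beta\}$. The number of weights alone does not determine $\kappa$. The identity and a dense $\sqrt n\times\sqrt n$ block both have $n$ weights, but their effective widths have order $n/\log n$ and $\sqrt n$.

## 4 Existence of Lottery Tickets for Sparse Targets

If a target weight can choose among many neurons, it needs to occupy only a few of them. The following variant of the subset sum results in [11, 13] makes this precise.

**Lemma 4.1 (Short subset sums).** *Let $X_1,X_2,\dots$ be independent copies of $v\phi(u)$, where $u,v\sim U[-1,1]$ are independent. Let $z\in[-1,1]$, $\eta,\delta\in(0,1)$, $\beta\ge1$, and $\Lambda\ge\max\{\beta,\log(1/(\eta\delta))\}$. With probability at least $1-\delta$, the first $C2^{\beta/2}\Lambda$ variables contain a subset of size at most $C\Lambda/\beta$ whose sum is within $\eta$ of $z$.*

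**Lemma 4.2 (One layer).** *Consider a target layer $(W,b)$ with support $G$. Let $\beta\ge1$ be any integer, and let $Z$ be a vertex set such that $G-Z$ has maximum degree at most $\beta$. Let $\eta,\delta\in(0,1)$ and $\Lambda\ge\max\{\beta,\log(2n/(\eta\delta))\}$. Suppose that two random layers have intermediate width*

$$m\ge C\big(|Z|+|G-Z|/\beta+\beta2^{\beta/2}\big)\Lambda .$$

*With probability at least $1-\delta$, they can be pruned so that each output pre-activation differs from that of the target by at most $\eta(\|x\|_1+1)$ for all $x\ge0$. If $Z$ contains only inputs, this holds for all real $x$.*

To control the propagation of errors, let $\Gamma=\prod_l\max\{1,\|W^{(l)}\|_2\}$. Under the normalization of [15], $\Gamma=1$.

**Theorem 4.3 (Existence of lottery tickets).** *Let $\epsilon,\delta\in(0,1)$ and a target $f$ be given, and put $\Lambda=\log(2nL\Gamma/(\epsilon\delta))$. Let $G_l$ be the support of $W^{(l)}$, and let $k_l\ge1$ bound its in-degrees. Suppose that each layer $l$ satisfies at least one of*

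$$\text{(a)}\quad m_l\ge C\big(1+\kappa(G_l)\big)\Lambda,\qquad\qquad\text{(b)}\quad m_l\ge Cn\min\Big\{1,\frac{k_l}{\log n}\Big\}\Lambda .$$

*Then, with probability at least $1-\delta$, some $f_\epsilon\subset f_0$ satisfies $\|f-\lambda f_\epsilon\|_\infty\le\epsilon$ on $[0,1]^{n_0}$. If the first layer satisfies (b), the same holds on $[-1,1]^{n_0}$.*

In particular, width $O(n)$ suffices if the in-degrees are bounded and $L$, $\Gamma$, $1/\epsilon$, and $1/\delta$ are at most polynomial in $n$. The constructions in [7, 15] use width at least of order $n\log n$ in this regime.

*Proof Idea.* Each vertex in $Z$ receives a block of $O(\Lambda)$ neurons that serves all of its edges. The remaining edges split into $\beta$ matchings. The edges of a matching draw from a common pool of neurons, and each takes only $O(\Lambda/\beta)$ of them. Lemma 3.1 identifies the best choice of $Z$. The proofs are in Appendices A.1–A.3.

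## 5 Nonexistence of Lottery Tickets at Smaller Width

Every pair of an input and an output that is connected in a ticket imposes an equation on the random weights. We want to show that many of these equations are independent. The difficulty is that the mask is chosen after seeing the weights, and could be used to make the equations nearly dependent. The next lemma limits this possibility.

For $t>0$, define

$$\Phi_t(M)=\tfrac12\log\det\big(I+e^{2t}MM^\top\big).$$

A singular value of order one contributes about $t$ to this quantity, and one far below $e^{-t}$ contributes almost nothing. Thus $\Phi_t/t$ is a numerical rank. A *pruned submatrix* of order $r$ is obtained by selecting $r$ distinct rows and $r$ distinct columns, in any order, and setting any of the off-diagonal entries to zero.

**Lemma 5.1 (Pruning preserves rank).** *Consider a matrix with at most $N\ge2$ rows and columns and independent $U[-1,1]$ entries. Let $t\ge64\log N$. With probability at least $1-e^{-t/8}$, every pruned submatrix $M$ of every order $r$ satisfies $\Phi_t(M)\ge tr/32$.*

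**Theorem 5.2 (Lower bound for a fixed target).** *Let $f$ have at most $n$ inputs and outputs. Suppose that it is affine on an axis-parallel cube $Q$ of side $\rho\in(0,1]$, with Jacobian $W$ and $|W_{ij}|\le1$. Let $G$ be a set of entries with $|W_{ij}|\ge\omega>0$ whose largest matching has size at least $C$. Assume*

$$\epsilon\le(\rho\omega/n)^C,\qquad m\le c\,\kappa(G)\log(1/\epsilon).$$

*Then, with probability at least $1-4\epsilon^{1/16}$, no pruning of two random layers of intermediate width $m$ approximates $f$ on $Q$ up to error $\epsilon$. This remains true if all biases and the output scale $\lambda\in\mathbb R$ are chosen freely after seeing the weights.*

Some assumption on the size of $G$ is necessary, since a single target weight can be absorbed into $\lambda$.

*Proof Idea.* After linearization, each hidden neuron contributes to a rectangle of entries of the Jacobian. Let $T$ be the union of these rectangles. It contains $G$ and all unwanted entries that have to cancel. Lemma 5.1 and König's theorem show that fitting any subset of $T$ costs order $\log(1/\epsilon)$ bits per entry.

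These bits must come from the mask. A rectangle inside $T$ is specified by one of its entries $(i,j)$ and $\deg(i)+\deg(j)$ further bits. If $T$ were $d$-regular, we would obtain

$$m(\log n+d)\gtrsim nd\log(1/\epsilon),$$

which gives the claim. In general, the degrees of $T$ can spread over many scales. We therefore remove vertices gradually, at rates given by their current degrees, and average over the resulting subgraphs. The proofs are in Appendices A.4 and A.5.

Call the *optimal width* of a target layer the smallest $m$ at which a ticket of error $\epsilon$ exists with probability at least $1/2$.

**Corollary 5.3 (Optimal width).**

1. *Let $f$ be a layer on $[0,1]^{n_0}$ that equals $Wx+b$ on a subcube of side $\rho$. Suppose that its nonzero weights have modulus at least $\omega$ and that its support $G$ has a matching of size at least $C$. For $\epsilon\le(\rho\omega/n)^C$, its optimal width is $\Theta(\kappa(G)\log(1/\epsilon))$.*
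2. *Let $n\ge C$, $1\le k\le n$, and $\epsilon\le n^{-C}$. The largest optimal width among layers on $[-1,1]^n$ with $n$ outputs and in-degrees at most $k$ is $\Theta(n\min\{1,k/\log n\}\log(1/\epsilon))$.*

*Proof.* Both upper bounds follow from Theorem 4.3, because $\Gamma\le n$ for one layer and $\kappa(G)\ge\mu/\beta\ge1$. The first lower bound is Theorem 5.2. For the second, apply that theorem on $[0,1]^n$ to $\phi(Wx)$, where $W$ is circulant with $k$ entries $1/k$ in each row. ∎

## 6 Discussion

The in-degree can be moved out of the logarithm in the width bound of [7], and the resulting dependence $\min\{k,\log n\}$ is optimal. The lower bound also strengthens the known result for dense layers [15]. At sufficiently small error, width $\Omega(n\log(1/\epsilon))$ is needed for every fixed $n\times n$ linear map without zero entries, even one of rank one.

Our lower bound concerns one target layer and two random layers. It shows that Theorem 4.3 cannot be improved uniformly in $L$, but it does not exclude savings from spreading a layer over more depth. It also needs $\epsilon\le n^{-C}$ with a large constant, which we have not optimized. We do not determine the optimal width at constant error. For signed inputs, our bounds match in the worst case over each in-degree, but need not match for each individual target. Finally, Proposition 2.1 shows that structured weights can do much better on a known sparsity pattern. It would be interesting to know whether a trainable initialization can realize this advantage.

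## A Theory

For two consecutive random layers, $u_{hj}$ denotes the weight from input $j$ to hidden neuron $h$, and $v_{ih}$ the weight from $h$ to output $i$. The corresponding matrices are $U$ and $V$.

### A.1 Short subset sums: Proof of Lemma 4.1

Like Lueker [11], we track the measure of a set of numbers that can already be approximated. By adding four approximations of $z/4$ from disjoint groups of variables and adjusting constants, we may assume that $z\in J=[-1/4,1/4]$ and $\eta\le1/4$. Apart from its atom at zero, $v\phi(u)$ has density $\frac14\log(1/|x|)$ on $[-1,1]$. This is at least $1/6$ on $[-1/2,1/2]$.

We maintain a set $A\subset J$ of relative measure $a=2|A|$, starting from $A=[-\eta,\eta]$. One round takes $B=\lceil48\cdot2^{\beta/2}\rceil$ fresh variables and forms

$$A'=J\cap\bigcup_h(A+X_h),$$

whose relative measure we call $a'$. Each $y\in J$ belongs to $A+X_h$ with probability at least $a/12$. Hence, conditionally on the past,

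$$\mathbb E a'\ge1-e^{-Ba/12}\ge\tfrac1{24}\min\{Ba,1\},\qquad a'\le\min\{Ba,1\}.$$

It follows that, with conditional probability at least $1/48$,

$$a'\ge\tfrac1{48}\min\{Ba,1\}\ge\min\{2^{\beta/2}a,\tfrac1{48}\}.$$

When $a'$ reaches the last bound, we call the round successful and replace $A$ by $A'$. Otherwise we keep $A$.

After $q=\lceil2\log_2(1/\eta)/\beta\rceil$ successes, we have $a\ge1/48$, and every point of $A$ is within $\eta$ of a sum of $q$ distinct variables. By a Chernoff bound, this takes at most $C(q+\log(2/\delta))$ rounds, except with probability $\delta/2$.

Each further variable lies in $z-A$ with probability at least $1/576$. One of the next $C\log(2/\delta)$ variables therefore does so, except with probability $\delta/2$. We have inspected at most $C2^{\beta/2}\Lambda$ variables and selected $q+1\le C\Lambda/\beta$. ∎

### A.2 One layer: Proof of Lemma 4.2

We apply Lemma 4.1 at most $3n^2$ times, each time with failure probability $\delta/(3n^2)$ and with $2\Lambda$ in place of $\Lambda$. The groups of hidden neurons below are disjoint. All parameters that are not mentioned are pruned. First let $x\ge0$.

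*Biases.* Reserve $C\Lambda$ neurons that keep only their biases $b_{0,h}$. Output $i$ selects a subset of the values $v_{ih}\phi(b_{0,h})$ whose sum is within $\eta$ of $b_i$. Here and in the next two cases, we use Lemma 4.1 with its parameter $\beta$ set to one.

*Inputs in $Z$.* For each such input $j$, reserve $C\Lambda$ neurons that keep $u_{hj}$ if it is positive. For each $(i,j)\in G$, prune the weights $v_{ih}$ so that the selected values $v_{ih}\phi(u_{hj})$ sum to within $\eta$ of $W_{ij}$.

*Outputs in $Z$.* For each such output $i$, reserve $C\Lambda$ neurons that keep $v_{ih}$. For each $(i,j)\in G$ with $j\notin Z$, select a subset of the values $v_{ih}\phi(u_{hj})$ by pruning the weights $u_{hj}$. Only positive weights $u_{hj}$ need to be kept, so these neurons are linear on $x\ge0$.

*Remaining edges.* By König's edge coloring theorem, $G-Z$ splits into $\beta$ matchings. A matching with $q$ edges receives a pool of $Cq\Lambda/\beta+C2^{\beta/2}\Lambda$ neurons. We process its edges in order. Edge $(i,j)$ selects at most $C\Lambda/\beta$ unused neurons whose values $v_{ih}\phi(u_{hj})$ sum to within $\eta$ of $W_{ij}$. These neurons keep only $v_{ih}$ and, if it is positive, $u_{hj}$.

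At least $C2^{\beta/2}\Lambda$ neurons of the pool are unused at every step. Their values for the current edge are independent of all earlier selections in this pool, because edges of a matching share no endpoint. Thus Lemma 4.1 applies at every step.

The resulting pre-activation is $W'x+b'$, and all its parameters are within $\eta$ of those of the target. The groups fit into the stated width.

If $Z$ contains only inputs, each hidden neuron keeps at most one incoming weight. For real $x$, the construction then computes $W'\phi(x)+b'$. We repeat the construction of the weights on new neurons, now keeping negative $u_{hj}$ and approximating $-W$. This adds $-W''\phi(-x)$ with $W''$ entrywise within $\eta$ of $W$. The claim follows from $x=\phi(x)-\phi(-x)$. ∎

### A.3 Existence of lottery tickets: Proof of Theorem 4.3

Apply Lemma 4.2 to every layer with failure probability $\delta/L$ and

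$$\eta=\frac{\epsilon}{6L^2n^{3/2}\Gamma}.$$

Under (a), take $\beta$ and $Z$ from Lemma 3.1. Since $2^\beta\le4\mu$, we have $\beta2^{\beta/2}\le C\mu/\beta\le C\kappa(G_l)$. For an empty support, take $\beta=1$ and $Z=\emptyset$.

Under (b), take $\beta=\lceil\log_2n\rceil$, so that $\beta2^{\beta/2}\le Cn/\log n$. If $k_l>\beta$, let $Z$ consist of all inputs. Otherwise, let $Z$ consist of the inputs of degree above $\beta$. Then $|Z|\le nk_l/\beta$, and $G_l-Z$ has maximum degree at most $\beta$ and at most $nk_l$ edges. In both cases, $Z$ contains only inputs.

All these choices have $\beta\le C\Lambda$, so the assumed widths suffice. The inputs of all layers after the first are nonnegative.

Let $\Gamma_l=\max\{1,\|W^{(l)}\|_2\}$, and let $e_l$ be the Euclidean error after target layer $l$, with $e_0=0$. By induction, $\|x^{(l-1)}\|_2\le l\sqrt n\,\Gamma_1\cdots\Gamma_{l-1}$. Since $\phi$ is 1-Lipschitz and $n\eta\le1/L$,

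$$\begin{aligned}
e_l&\le\Gamma_le_{l-1}+n\eta\big(e_{l-1}+\|x^{(l-1)}\|_2+1\big)\\
&\le(1+1/L)\,\Gamma_le_{l-1}+2Ln^{3/2}\eta\,\Gamma_1\cdots\Gamma_l .
\end{aligned}$$

As $(1+1/L)^L\le3$, we obtain $e_L\le6L^2n^{3/2}\Gamma\eta=\epsilon$. ∎

### A.4 Pruning preserves rank: Proof of Lemma 5.1

Write $\theta=e^{-t}$ and $\Phi=\Phi_t$, and note that $\Phi(M)=\Phi(M^\top)$. By the matrix determinant lemma, appending a row $a^\top$ to a matrix $B$ increases $\Phi$ by $\frac12\log(1+q)$, where

$$q=a^\top(\theta^2I+B^\top B)^{-1}a=\min_y\Big(\|y\|_2^2+\theta^{-2}\|a-B^\top y\|_2^2\Big).\tag{1}$$

In particular, deleting rows or columns cannot increase $\Phi$. The second expression also shows that $q$ cannot increase if the same columns are deleted from $B$ and $a^\top$.

**Step 1: Many entries lie in rows and columns of small gain.** This step follows [9, Lemma 4]. Suppose that the conclusion fails, and let $M$ be a counterexample of minimal order $r$. Let it keep $s\ge r$ entries. Let $d_i$ be the number of kept entries in row $i$ plus the number in column $i$. After permuting rows and columns simultaneously, we have $d_1\le\dots\le d_r$.

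Define the *gain* $g_i\ge0$ as the increase of $\Phi$ when row $i$ is appended to rows $1,\dots,i-1$, all at full length. For $a<r$, the leading $a\times a$ block is a pruned submatrix, so minimality and monotonicity give $\sum_{i\le a}g_i\ge ta/32$. Since $\sum_{i\le r}g_i<tr/32$, we get

$$\sum_{i>a}g_i\le\frac{t(r-a)}{32}\qquad(0\le a<r).$$

Summation by parts, with $d_0=0$, yields

$$\sum_id_ig_i=\sum_{a=0}^{r-1}(d_{a+1}-d_a)\sum_{i>a}g_i\le\frac t{32}\sum_id_i=\frac{ts}{16}.$$

Rows of gain above $t/4$ thus contain at most $s/4$ kept entries. The same argument applies to columns. Hence at least $s/2$ kept entries have both row gain and column gain at most $t/4$. We mark these entries.

**Step 2: Marked entries are predictable.** Fix a marked entry $(i,j)$, and write the upper left $i\times j$ block of $M$ as

$$\begin{pmatrix}B&w\\a^\top&M_{ij}\end{pmatrix},$$

where empty blocks are allowed. By (1) and the bound on the row gain, some $y$ satisfies

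$$\|y\|_2\le e^{t/4},\qquad\|a-B^\top y\|_2\le\theta e^{t/4},\qquad|M_{ij}-y^\top w|\le\theta e^{t/4}.$$

Let $z$ be the unique minimizer of $\|z\|_2^2+\theta^{-2}\|w-Bz\|_2^2$. The bound on the column gain gives $\|z\|_2\le e^{t/4}$ and $\|w-Bz\|_2\le\theta e^{t/4}$. Therefore

$$|M_{ij}-a^\top z|=\big|(M_{ij}-y^\top w)+y^\top(w-Bz)+(B^\top y-a)^\top z\big|\le3e^{-t/2}.\tag{2}$$

The number $a^\top z$ is a function of $B$, $w$, and $a$. It thus depends only on entries that precede $(i,j)$ in lexicographic order.

**Step 3: Union bound.** For given $s$, there are at most $2N^{2s}$ choices of the ordered rows and columns, $N^{2s}$ choices of the kept entries, and $2^s$ choices of the marks. This gives at most $N^{6s}$ choices in total.

Fix one choice and reveal the kept entries in lexicographic order. Each marked entry satisfies (2) with conditional probability at most $3e^{-t/2}$. A counterexample therefore exists with probability at most

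$$\sum_{s\ge1}\big(\sqrt3\,N^6e^{-t/4}\big)^s\le N^8e^{-t/4}\le e^{-t/8}.\qquad∎$$

### A.5 Lower bound for a fixed target: Proof of Theorem 5.2

Let $\mu,\beta,\nu,\kappa$ be the quantities of Section 3 for $G$. Put

$$t=\tfrac12\log(1/\epsilon),\qquad\theta=e^{-t},\qquad N=\max\{n,m\},\qquad K=10^6,$$

and assume $1\le m\le\kappa t/20000$. Then $m\le nt$ and $e^t\ge(n/(\rho\omega))^{C/2}$. If the constant $C$ in the theorem is large enough, we thus have

$$\mu\ge18K,\qquad t\ge2K\log N,\qquad e^t\ge\frac{96\,n^2m^2}{\rho\omega}.\tag{3}$$

Fix a subgraph $G_0\subset G$ with $\nu=\beta\kappa$ edges and maximum degree at most $\beta$.

**Step 1: Linearization.** A *rectangle* is the product of a set of outputs and a set of inputs, and may be empty. A *wiring* is a list $(R_1,\dots,R_m)$ of rectangles. It defines

$$T=\bigcup_hR_h,\qquad P_{ij}=\sum_{h:\,(i,j)\in R_h}v_{ih}u_{hj}.$$

Suppose that a pruned network $g$, with arbitrary biases, satisfies $\|f-\lambda g\|_\infty\le\epsilon$ on $Q=x_0+[0,\rho]^{n_0}$. Its activation pattern records which pre-activations are positive. Along any line, the pattern of the hidden layer is locally constant outside at most $m$ points. Between these points, all output pre-activations are affine. The whole pattern is therefore locally constant outside at most $m+n(m+1)\le3nm$ points.

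Let $\zeta=\rho/(12n^2m)$, and draw $x$ uniformly from $x_0+[0,\rho/2]^{n_0}$. For each $j$, the segment from $x$ to $x+\zeta e_j$ contains an exceptional point of its line with probability at most $6nm\zeta/\rho=1/(2n)$. Hence there is an $x$ such that $x$ and all points $x+\zeta e_j$ have the same pattern.

Delete the ReLU neurons that are inactive at $x$, and let $R_h$ consist of the pairs that remain connected through $h$. Difference quotients give

$$|\lambda P_{ij}-W_{ij}|\le\frac{2\epsilon}{\zeta}\le\frac{\theta\omega}{4m}\qquad\text{for all }i,j,$$

where we used (3). For $(i,j)\in G_0$, this implies $|\lambda P_{ij}|\ge\omega/2$. Consequently $G_0\subset T$, and $|1/\lambda|\le2m/\omega$ because $|P_{ij}|\le m$.

Round $1/\lambda$ to the nearest point $\xi$ of the grid $\Xi=\theta\mathbb Z\cap[-3m/\omega,3m/\omega]$, which has at most $e^{2t}$ points by (3). Then, for all $i,j$,

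$$|P_{ij}-\xi W_{ij}|\le\theta .\tag{4}$$

From now on, we discard all inputs and outputs that are not incident with $G_0$. At most $\min\{n,\nu\}$ of each remain. We say that a wiring *fits on* $E\subset T$ if, for some $\xi\in\Xi$, inequality (4) holds on all of $E$. It remains to show that, with the claimed probability, no wiring with $G_0\subset T$ fits on $T$.

**Step 2: The probability of a fit.** Fix a wiring and a set $E\subset T$. Call $(i,h,j)$ a *path* if $(i,j)\in E\cap R_h$. Let $\mathcal P(E)$ be the set of positions of the weights $v_{ih}$ and $u_{hj}$ that occur in paths, and put $p(E)=|\mathcal P(E)|$.

For each output $i$, let $H_i$ be the bipartite graph of the pairs $(h,j)$ for which $(i,h,j)$ is a path. For each input $j$, define $H^j$ in the same way from the pairs $(h,i)$. Let $r_i$ and $r^j$ be the sizes of their largest matchings, and put

$$D(E)=\sum_ir_i+\sum_jr^j .$$

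The pair $(E,\mathcal P(E))$ determines all paths. It thus determines $D(E)$ and the event of a fit on $E$.

Let $\mathcal G$ be the event that both $U$ and $V$ satisfy the conclusion of Lemma 5.1. It has probability at least $1-2e^{-t/8}$. We claim that

$$\Pr(\mathcal G\text{ and the wiring fits on }E)\le e^{2t-tD(E)/128}.\tag{5}$$

By symmetry, assume $\sum_ir_i\ge D(E)/2$. Fix $\xi$, and condition on a matrix $U$ that satisfies the conclusion of Lemma 5.1. A maximum matching of $H_i$ selects a pruned submatrix $M$ of $U$ of order $r_i$, whose kept entries are given by $H_i$. By the Cauchy–Binet formula,

$$e^{2\Phi_t(M)}=\sum_{|A|=|B|}\theta^{-2|A|}\det(M_{A,B})^2 .$$

The sum has at most $4^{r_i}$ terms, so some minor satisfies

$$\theta^{-|A|}\,|\det M_{A,B}|\ge2^{-r_i}e^{tr_i/32}\ge e^{tr_i/64}.$$

Condition also on $v_{ih}$ for $h\notin A$. The inequalities (4) for $j\in B$ confine $(v_{ih})_{h\in A}$ to a set of volume $(2\theta)^{|A|}/|\det M_{A,B}|$. This vector has density at most $2^{-|A|}$, so the inequalities hold with probability at most $e^{-tr_i/64}$. The rows of $V$ are independent. Multiplying over $i$ and summing over $\xi$ proves (5).

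**Step 3: Two union bounds.** Consider a family of the events in (5), and assign to each a number $\ell$ such that $\sum e^{-\ell}\le1$. By (5), the probability that one of the events with $D>384+128\ell/t$ occurs is at most $\sum e^{-t-\ell}\le e^{-t}$. We use this twice.

First, index the events by $(E,\mathcal P(E))$, and take $\ell=4(1+|E|+p(E))\log N$. There are at most $3N^2$ entries and weight positions, so

$$\sum e^{-\ell}\le N^{-4}(1+N^{-4})^{3N^2}\le1 .$$

Second, index the events by wirings, with $E=T$. Put

$$\Delta_h=\min_{(i,j)\in R_h}\big(\deg_T(i)+\deg_T(j)\big),$$

with $\Delta_h=0$ if $R_h$ is empty, and take $\ell=4(1+|T|+m)\log\nu+\sum_h\Delta_h$. For fixed $T$, at most $2^{\deg_T(i)+\deg_T(j)}$ rectangles inside $T$ contain $(i,j)$. Grouping the rectangles by a minimizing entry, we see that the sum of $e^{-\Delta_h}$ over all choices of $R_h\subset T$ is at most $1+\nu^2\le\nu^4$. Therefore

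$$\sum e^{-\ell}\le\sum_T\nu^{-4(1+|T|)}\le\nu^{-4}(1+\nu^{-4})^{\nu^2}\le1 .$$

We conclude that the following two statements hold simultaneously with probability at least $1-4e^{-t/8}=1-4\epsilon^{1/16}$. Whenever a wiring fits on a set $E$,

$$D(E)\le384+\frac{512\log N}{t}\big(1+|E|+p(E)\big).\tag{6}$$

Whenever a wiring fits on its whole set $T$,

$$D(T)\le384+\frac{128}{t}\Big(4(1+|T|+m)\log\nu+\sum_h\Delta_h\Big).\tag{7}$$

The rest of the proof is deterministic. Assume (6) and (7), and suppose that some wiring with $G_0\subset T$ fits on $T$.

**Step 4: All but a constant number of equations count.** We show that

$$D(E)\ge|E|-K\qquad\text{for all }E\subset T.\tag{8}$$

We first prove the implication

$$|E'|-p(E')\le K\ \text{ for all }E'\subset E\quad\Longrightarrow\quad D(E)\ge|E|-K.\tag{9}$$

By König's theorem, $H_i$ has a vertex cover of size $r_i$, which consists of a set $X_i$ of hidden neurons and a set $Y_i$ of inputs. Likewise, $H^j$ has a cover of size $r^j$ that consists of hidden neurons $X^j$ and outputs $Y^j$. Let

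$$E'=\{(i,j)\in E:\ j\notin Y_i\text{ and }i\notin Y^j\}.$$

Then $|E|-|E'|\le\sum_i|Y_i|+\sum_j|Y^j|$. Every path $(i,h,j)$ of $E'$ has $h\in X_i$ and $h\in X^j$, so $p(E')\le\sum_i|X_i|+\sum_j|X^j|$. Adding these inequalities gives $D(E)\ge|E|-|E'|+p(E')$, which proves (9).

Now suppose that some $E\subset T$ has $|E|-p(E)\ge K$, and choose $E$ minimal under inclusion. Removing one entry lowers this difference by at most one, so $|E|-p(E)=K$. By minimality and (9), $D(E)\ge p(E)$. Then (6) and (3) yield

$$p(E)\le384+\frac{256}{K}\big(1+K+2p(E)\big)\le641+\frac{p(E)}{1000},$$

so $p(E)<1000$. On the other hand, each entry of $E$ is determined by the two weight positions on any of its paths. This gives $p(E)^2\ge|E|\ge10^6$, a contradiction. No such $E$ exists, and (8) follows from (9).

**Step 5: Removing vertices of high degree.** For a set $S$ of inputs and outputs, restrict every rectangle to $S$. The new wiring has the induced subgraph $T[S]$ as its union and has the same paths on this set. In particular, it fits on $T[S]$. Write $\Delta_h(S)$ for its values of $\Delta_h$.

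Since $\nu\le n^2$, (3) gives $512\log\nu\le t/2$. Combining (7) and (8), we obtain for every $S$

$$|T[S]|\le3K+\frac{256}{t}\Big(4m\log\nu+\sum_h\Delta_h(S)\Big).\tag{10}$$

We average this inequality along a continuous version of the primal-dual procedure for vertex covers [1]. At time $\tau=0$, all inputs and outputs are present and have load zero. Let $S_\tau$ be the set present at time $\tau$. The load of a present vertex grows at a rate equal to its degree in $T[S_\tau]$, and the vertex is removed when its load reaches one. We stop at time $1/\beta$. Let $Z$ be the set of removed vertices, and put

$$\mathcal I=\int_0^{1/\beta}|T[S_\tau]|\,d\tau .$$

The final loads sum to $2\mathcal I$, so $2\mathcal I\ge|Z|$. At least $\beta\kappa-\beta|Z|$ edges of $G_0$ are present throughout, so $\mathcal I\ge\kappa-|Z|$. Adding the two inequalities gives

$$\mathcal I\ge\kappa/3 .$$

For each nonempty $R_h$, choose an entry $(i,j)\in R_h$ that stays in $T[S_\tau]$ longest. While it is present, $\Delta_h(S_\tau)$ is at most the sum of the current degrees of $i$ and $j$. Afterwards the restricted rectangle is empty, and $\Delta_h(S_\tau)=0$. Since the loads of $i$ and $j$ never exceed one,

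$$\int_0^{1/\beta}\Delta_h(S_\tau)\,d\tau\le2 .$$

We now integrate (10). Using $\log\nu\le\log(\mu\beta)\le2\beta$ and $\beta\kappa\ge\mu\ge18K$, we find

$$\frac\kappa3\le\frac{3K}{\beta}+\frac{256}{t}(8m+2m)\le\frac\kappa6+\frac{2560\,m}{t}.$$

Thus $m\ge\kappa t/15360$, which contradicts $m\le\kappa t/20000$. This proves the theorem with $c=1/40000$. ∎
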